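\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}

\makeatletter
\renewcommand*\@biblabel[1]{}
\makeatother

\begin{document}
\title{\textbf{A Short Proof of the Verification Theorem for a Strategic Model of Pollution Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} In the pollution control game of Ferrari and Koch, a firm pushes a one-dimensional diffusion upwards and a government pushes it downwards, each paying fixed and proportional costs. The verification theorem for this game states that a pair of threshold policies is a Nash equilibrium when certain smooth-fit, slope and monotonicity conditions hold. We give a short, self-contained proof. Admissibility of the policies, the description of their payoffs and the equilibrium inequalities all follow by inserting suitable test functions into one identity, Dynkin's formula for bounded $C^2$ functions. The proof needs no renewal argument, exit-time transform, intervention operator, generalized It\^o formula or localization, and it treats both agents at once. It also shows that three hypotheses of the original statement are superfluous.

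\smallskip
\textbf{Key words}: pollution control; impulse games; Nash equilibrium; Dynkin's formula.

\smallskip
\textbf{MSC2020 subject classification}: 93E20; 91A15; 91B76.

\section{Introduction}

Limits on emissions are set by public authorities, whereas the production that causes the emissions is chosen by firms, and each side anticipates the behavior of the other. Many models of the timing of environmental policy have a single decision maker (see, e.g., Pindyck (2002)). De Angelis and Ferrari (2018) and Ferrari and Koch (2019) describe the conflict as a stochastic game.

In the model of Ferrari and Koch (2019), the output is a one-dimensional diffusion that the firm can raise and the government can lower by costly impulses. A candidate equilibrium is described by four numbers: the firm lifts the output to $p$ whenever it falls to $a$, and the government cuts it to $q$ whenever it rises to $b$. The main result of that paper, Theorem 3.6,\footnote{Numbered statements and equations of other papers are quoted from their arXiv versions.} says that these policies form an equilibrium if their payoffs satisfy smooth-fit equations and a list of inequalities holds. Its proof has three parts. A renewal argument shows that the policies are admissible. The strong Markov property and the Laplace transforms of exit times give their payoffs. Finally, deviations are ruled out by computing a nonlocal intervention operator and applying a generalized It\^o formula, with localization, to these payoffs.

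Here all three parts are obtained from Dynkin's formula for bounded $C^2$ functions. The parabola $(y-a)(b-y)$ gives admissibility, and the solution of a linear differential equation gives each payoff. To rule out deviations, we bend an agent's payoff inside her own action region. There its slope equals her marginal cost $k$, and we replace this slope by
\[
k\,e^{-(z/n)^2}-c\,z\,e^{-nz},
\]
where $z$ is the distance from her threshold and $c\ge0$ is the size of the jump of the second derivative at that threshold. The Gaussian factor makes the function bounded, and the second term makes it $C^2$. Since \emph{both corrections lower the slope}, no impulse becomes profitable. The impulses are thus dealt with for each fixed $n$, and only a time integral has to be followed as $n\to\infty$.

This argument has two further benefits. First, it does not use the nondegeneracy condition or the two boundary inequalities assumed by Ferrari and Koch (2019), and it shows that they hold automatically (Remark \ref{rem:FK}). Second, it covers both agents in one computation. The original proof is written out for the firm, and it controls the terminal term in It\^o's formula through the bound $b$ on the output. No such bound is available when the government deviates. With bounded test functions the terminal term vanishes in both cases.

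Several ingredients are classical. The general scheme is the lower-bound method of Harrison et al.\ (1983), presented by Dai and Yao (2013) for a single agent controlling a Brownian motion. The latter paper evaluates band policies through a boundary value problem (Theorem 5.1), reads the fixed cost as an area (equations (6.10)--(6.11)), and uses the sign of the second derivative at a threshold (proof of Theorem 6.2). We borrow these three devices. Dai and Yao work with a generalized It\^o formula and a separate transversality estimate, and the one-sided approximation above replaces both. Dynkin's identity for smooth test functions is also the starting point of Helmes et al.\ (2015), and our parabola is a Lyapunov function of the usual kind. Christensen (2014) gives a single-agent verification result that takes superharmonicity as a hypothesis. For games, the closest general result is that of A\"id et al.\ (2020). It assumes admissibility of the candidate and allows only feedback deviations with moment bounds, so it does not contain the theorem considered here.

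Section \ref{sec:setting} recalls the game. Section \ref{sec:candidate} treats the threshold policies and their payoffs, Section \ref{sec:verification} proves the theorem, and Section \ref{sec:conclusions} concludes.

\section{Setting and Problem Formulation}
\label{sec:setting}

We use the model of Ferrari and Koch (2019). Agent 1 is the firm and agent 2 is the government. Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. In the absence of interventions, the output is a diffusion on $(0,\infty)$ with dynamics and generator
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad \LL u:=\tfrac12\sigma^2u''+\mu u'.
\end{equation}
It yields a profit $\pi(X_t)$ to the firm and a social cost $C(\beta X_t)$, where $\beta>0$. The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
The function $\mu$ is Lipschitz on $(0,\infty)$. The function $\sigma$ is positive there, and $|\sigma(y)-\sigma(y')|\le h(|y-y'|)$ for a strictly increasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $\int_0^\varepsilon h(w)^{-2}dw=\infty$ for all $\varepsilon>0$. The functions $\pi,C:[0,\infty)\to[0,\infty)$ are continuous and increasing, $\pi$ is strictly concave, and $C$ is strictly convex.
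\end{assumption}

Under these conditions \eqref{sde} has a pathwise unique strong solution up to its exit from $(0,\infty)$ (Karatzas and Shreve (1998), Proposition 5.2.13, Corollary 5.3.23 and Theorem 5.5.15). The divergence of the integral forces $h(0+)=0$, so $\mu$ and $\sigma$ are uniformly continuous. Hence they extend continuously to zero\footnote{We use these limits as the values at zero. If other values are prescribed, with $\sigma(0)>0$ as in Ferrari and Koch (2019), then the output spends no time at zero by the occupation times formula, and the dynamics are the same.} and satisfy
\begin{equation}\label{growth}
|\mu(y)|+\sigma(y)\le M(1+y),\qquad y\ge0.
\end{equation}
Here and below, $M$ is a constant that may change from line to line.

A \emph{policy} of the firm is a sequence $\varphi_1=(\tau_{1,m},\xi_m)_{m\ge1}$ of nondecreasing stopping times and positive $\mathcal F_{\tau_{1,m}}$-measurable impulses. A policy $\varphi_2=(\tau_{2,m},\eta_m)_{m\ge1}$ of the government is defined likewise. The controlled output starts from $X_{0-}=x>0$ and solves
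\begin{equation}\label{controlled}
X_t=x+\int_0^t\mu(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s
+\alpha\sum_{\tau_{1,m}\le t}\chi_m\xi_m-\sum_{\tau_{2,m}\le t}\eta_m,
\end{equation}
where $\alpha>0$. The factor $\chi_m$ gives priority to the government: it is $0$ if the government moves simultaneously with the firm's $m$-th impulse, and $1$ otherwise.

Given constants $r_i,K_i,\kappa_i>0$, the discounted intervention costs are
\[
\Gamma_1:=\sum_{\tau_{1,m}<\infty}e^{-r_1\tau_{1,m}}(K_1+\kappa_1\xi_m),\qquad
\Gamma_2:=\sum_{\tau_{2,m}<\infty}e^{-r_2\tau_{2,m}}(K_2+\kappa_2\eta_m).
\]
Put $k_1:=\kappa_1/\alpha$ and $k_2:=\kappa_2$, so that agent $i$ pays $K_i+k_id$ to shift the output by a distance $d$. With $f_1(y):=\pi(y)$ and $f_2(y):=C(\beta y)$, the firm's profit and the government's cost are
\begin{align*}
\J_1(x,\varphi_1,\varphi_2)&:=\E\Big[\int_0^\infty e^{-r_1t}f_1(X_t)\,dt-\Gamma_1\Big],\\
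\J_2(x,\varphi_1,\varphi_2)&:=\E\Big[\int_0^\infty e^{-r_2t}f_2(X_t)\,dt+\Gamma_2\Big].
\end{align*}

\begin{definition}\label{def:adm}
A pair $(\varphi_1,\varphi_2)$ is admissible at $x$ if
\begin{itemize}
\item[(i)] equation \eqref{controlled} has a unique strong solution, which is right-continuous and nonnegative;
\item[(ii)] $\int_0^\infty e^{-r_it}f_i(X_t)\,dt$ and $\Gamma_i$ are integrable for $i=1,2$;
\item[(iii)] neither agent intervenes twice at the same finite time;
\item[(iv)] $\tau_{i,m}\to\infty$ a.s.\ as $m\to\infty$, for $i=1,2$.
\end{itemize}
\end{definition}

\begin{definition}
An admissible pair $(\varphi_1^*,\varphi_2^*)$ is an equilibrium at $x$ if
\[
\J_1(x,\varphi_1,\varphi_2^*)\le\J_1(x,\varphi_1^*,\varphi_2^*)
\quad\text{and}\quad
\J_2(x,\varphi_1^*,\varphi_2)\ge\J_2(x,\varphi_1^*,\varphi_2^*)
\]
for all admissible pairs $(\varphi_1,\varphi_2^*)$ and $(\varphi_1^*,\varphi_2)$. The right-hand sides are then called the equilibrium values.
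\end{definition}

\section{Solving the Pollution Control Game}

We first study arbitrary threshold policies, and then give conditions under which they form an equilibrium.

\subsection{Construction of the Candidate Equilibrium}
\label{sec:candidate}

Fix thresholds $0<a<b$ and targets $p,q\in(a,b)$, with no order imposed between $p$ and $q$. In the notation of Ferrari and Koch (2019), $(a,p,q,b)=(b^1_1,b^1_2,b^2_1,b^2_2)$. The \emph{action regions} are $\A_1:=(-\infty,a]$ and $\A_2:=[b,\infty)$. Under $\tilde\varphi_1$ the firm intervenes exactly when the output is in $\A_1$, and shifts it to $p$. Under $\tilde\varphi_2$ the government intervenes exactly when the output is in $\A_2$, and shifts it to $q$.

These are feedback rules, understood recursively as in Definition 2.2 of A\"id et al.\ (2020). In particular, an impulse that lands in the action region of an agent following such a rule is answered at once. Suppose that agent $i$ uses any policy, her opponent $j$ uses $\tilde\varphi_j$, and the pair is admissible. We need only two immediate consequences of the rules.\footnote{One may instead regard an impulse and the answer to it as simultaneous, so that the firm's impulse is cancelled. Both properties remain true. An impulse of the firm that reaches $\A_2$ is still paid for, and the jump still ends at $q$. An impulse of the government that reaches $\A_1$ would oblige the firm to act twice at the same time, which is not admissible.}
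\begin{itemize}
\item[(R1)] $X_t\in I_i$ for all $t\ge0$, where $I_1:=[0,b]$ and $I_2:=[a,\infty)$.
\item[(R2)] Every jump of $X$ consists of finitely many moves. Each move is either an impulse of agent $i$, charged in $\Gamma_i$, or a shift from a point of $\A_j$ to the target of agent $j$.
\end{itemize}

Our only tool is the following form of Dynkin's formula. We write $\Delta u(X_t):=u(X_t)-u(X_{t-})$ and sum over jumps in chronological order.

\begin{lemma}\label{lem:dynkin}
Let $r>0$, let $\tau\le\infty$ be a stopping time, and let $I\subseteq[0,\infty)$ be a closed interval. Suppose that on each $[0,\tau\wedge T]$, $T<\infty$, the controlled output stays in $I$ and undergoes finitely many interventions. Let $u:\R\to\R$ be such that $u|_I\in C^2(I)$ and $u$, $\sigma u'$, $\LL u$ are bounded on $I$. Then
\begin{equation}\label{dynkin}
u(x)=\E\Big[\int_0^\tau e^{-rt}(r-\LL)u(X_t)\,dt-\sum_{0\le t\le\tau}e^{-rt}\Delta u(X_t)+e^{-r\tau}u(X_\tau)\Big],
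\end{equation}
where the last term is zero on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to a $C^2$ extension of $u|_I$ between interventions, and add the jumps of $u(X)$, including the one at time zero. This gives \eqref{dynkin} without the expectation, with $\tau\wedge T$ in place of $\tau$, and with the additional term $-\int_0^{\tau\wedge T}e^{-rt}(\sigma u')(X_t)\,dW_t$. That term is an $L^2$-bounded martingale. As $T\to\infty$, every term other than the sum converges a.s.\ and in $L^1$. Hence so does the sum, and we may take expectations.
\end{proof}

\begin{lemma}\label{lem:adm}
The pair $(\tilde\varphi_1,\tilde\varphi_2)$ is admissible at every $x>0$, and it keeps the output in $[a,b]$.
\end{lemma}

\begin{proof}
After a possible impulse at time zero, solve \eqref{sde} until $a$ or $b$ is reached, restart from $p$ or $q$ respectively, and repeat. This determines $X$ uniquely, with values in $[a,b]$, up to each of the intervention times $T_1,T_2,\dots$. These increase strictly while finite, because $p,q\in(a,b)$.

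Let $u(y):=(y-a)(b-y)$. Since $u\le0$ on $\A_1\cup\A_2$, every intervention raises $u(X)$ by at least $\delta:=\min\{u(p),u(q)\}>0$. For any $r>0$, formula \eqref{dynkin} with $\tau=T_n$ gives
\[
\delta\,\E\Big[\sum_{m\le n}e^{-rT_m}\Big]\le|u(x)|+\max_{[a,b]}u+\frac1r\max_{[a,b]}|(r-\LL)u|.
\]
The bound does not depend on $n$. Thus $\E[\sum_me^{-rT_m}]<\infty$, and in particular $T_m\to\infty$ a.s. As the output and the impulses are bounded, all the conditions of Definition \ref{def:adm} follow.
\end{proof}

From now on, derivatives of the functions $v_i$ below at $a$ and $b$ are taken from within $[a,b]$.

\begin{proposition}\label{prop:payoff}
There are unique functions $v_1,v_2:\R\to\R$, with $C^2$ restrictions to $[a,b]$, such that
\begin{equation}\label{ode}
(r_i-\LL)v_i=f_i\quad\text{on }[a,b],\qquad i=1,2,
\end{equation}
and
\begin{equation}\label{outside}
\begin{aligned}
v_1(y)&=v_1(p)-K_1-k_1(p-y),\quad & v_2(y)&=v_2(p),\quad && y\le a,\\
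v_2(y)&=v_2(q)+K_2+k_2(y-q),\quad & v_1(y)&=v_1(q),\quad && y\ge b.
\end{aligned}
\end{equation}
They satisfy $v_i(x)=\J_i(x,\tilde\varphi_1,\tilde\varphi_2)$ for all $x>0$.
\end{proposition}

\begin{proof}
We use \eqref{dynkin} under $(\tilde\varphi_1,\tilde\varphi_2)$, with $r=r_i$, $I=[a,b]$ and $\tau=\infty$. The data are continuous and $\sigma>0$ on $[a,b]$, so the solutions of \eqref{ode} form a two-dimensional affine space. On $[a,b]$, conditions \eqref{outside} only prescribe the value of the linear map
\[
\Lambda u:=\big(u(a)-u(p),\,u(b)-u(q)\big)\in\R^2.
\]
If $(r_i-\LL)u=0$ and $\Lambda u=0$, then \eqref{dynkin} reads $u(x)=0$ for every $x\in[a,b]$. So $\Lambda$ is injective, hence bijective, on the solution space. This proves existence and uniqueness.

Now take $u=v_i$. By \eqref{outside}, the sum in \eqref{dynkin} equals $\Gamma_1$ if $i=1$ and $-\Gamma_2$ if $i=2$. By \eqref{ode}, the right-hand side of \eqref{dynkin} is therefore $\J_i(x,\tilde\varphi_1,\tilde\varphi_2)$.
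\end{proof}

\subsection{The Verification Theorem}
\label{sec:verification}

Set $\theta_i(y):=f_i(y)+k_i\big(\mu(y)-r_iy\big)$ for $y\ge0$ and $i=1,2$.

\begin{assumption}\label{ass:theta}
One has $\theta_1\le\theta_1(a)$ on $(0,a)$ and $\theta_2\ge\theta_2(b)$ on $(b,\infty)$.
\end{assumption}

\begin{theorem}[Verification Theorem]\label{thm:main}
Let $0<a<b$ and $p,q\in(a,b)$, and let Assumptions \ref{ass:data} and \ref{ass:theta} hold. Suppose that the functions of Proposition \ref{prop:payoff} satisfy
\begin{equation}\label{slopes}
\begin{aligned}
&v_1'(a)=k_1,\qquad && v_1'\ge k_1\ \text{on }(a,p),\qquad && v_1'\le k_1\ \text{on }(p,b),\\
&v_2'(b)=k_2,\qquad && v_2'\ge k_2\ \text{on }(q,b),\qquad && v_2'\le k_2\ \text{on }(a,q).
\end{aligned}
\end{equation}
Then $(\tilde\varphi_1,\tilde\varphi_2)$ is an equilibrium at every $x>0$, with equilibrium values $v_1(x)$ and $v_2(x)$.
\end{theorem}

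\begin{proof}
Let agent $i$ use any policy that is admissible against the threshold policy of her opponent. We drop the index $i$ from $v,f,\theta,r,k,K,\Gamma,I,\A$, and put
\[
(s,\ell,D):=\begin{cases}(+1,\ a,\ [a,p]) & \text{if } i=1,\\ (-1,\ b,\ [q,b]) & \text{if } i=2.\end{cases}
\]
By Lemma \ref{lem:adm} and Proposition \ref{prop:payoff}, it remains to show that
\begin{equation}\label{goal}
s\,v(x)\ge\E\Big[\int_0^\infty e^{-rt}s\,f(X_t)\,dt-\Gamma\Big].
\end{equation}
We do so in three steps.

\smallskip
\emph{Step 1: waiting does not pay.} The function $v'-k$ is nonnegative on $D$ and vanishes at its endpoint $\ell$. Hence $c:=s\,v''(\ell)\ge0$. For $y\in I\setminus[a,b]$ we have $v(y)=v(\ell)+k(y-\ell)$, and so
\[
(r-\LL)v(y)-f(y)=r\big(v(\ell)-k\ell\big)-\theta(y)=\theta(\ell)-\theta(y)+\tfrac12\sigma^2(\ell)\,s\,c,
\]
where the second equality is \eqref{ode} at $\ell$. Multiply by $s$ and use Assumption \ref{ass:theta}, which extends to $y=0$ by continuity. Together with \eqref{ode}, this gives
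\begin{equation}\label{wait}
s\,(r-\LL)v\ge s\,f\quad\text{on }I.
\end{equation}

\smallskip
\emph{Step 2: impulses do not pay.} For $n\ge1$, let $u_n$ be the continuous function on $\R$ that equals $v$ outside $\A$ and satisfies
\begin{equation}\label{bend}
u_n'(y)=k\,e^{-(z/n)^2}-c\,z\,e^{-nz},\qquad z:=|y-\ell|,\quad y\in\A.
\end{equation}
On $\A$ we have $dz/dy=-s$, and therefore
\begin{equation}\label{second}
s\,u_n''(y)=2k\,z\,n^{-2}e^{-(z/n)^2}+c\,(1-nz)\,e^{-nz}.
\end{equation}
At $z=0$ these derivatives match those of $v$, so $u_n|_I\in C^2(I)$. They decay exponentially in $z$, so by \eqref{growth} the functions $u_n$, $\sigma u_n'$ and $\LL u_n$ are bounded on $I$.

We have $u_n'=v'\ge k$ on $D$. Off $D$ we have $u_n'\le k$ almost everywhere: on $\A$ by \eqref{bend}, on $(a,b)$ by \eqref{slopes}, and on the opponent's action region because $u_n$ is constant there. Thus, for all $y\le y'$,
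\[
u_n(y')-u_n(y)-k(y'-y)=\int_y^{y'}(u_n'-k)\le\int_D(v'-k)=K,
\]
the last equality being \eqref{outside} at $\ell$. This says that an impulse of agent $i$ raises $s\,u_n(X)$ by at most its cost. By \eqref{outside}, a move of the opponent leaves $u_n(X)$ unchanged. In view of (R1) and (R2), Lemma \ref{lem:dynkin} with $\tau=\infty$ yields
\begin{equation}\label{approx}
s\,u_n(x)\ge\E\Big[\int_0^\infty e^{-rt}s\,(r-\LL)u_n(X_t)\,dt-\Gamma\Big].
\end{equation}

\smallskip
\emph{Step 3: passage to the limit.} For $w\ge0$, both $(w+w^2)e^{-w^2}$ and $|1-w^2|e^{-w}$ are at most $1$. Taking $w=z/n$ and $w=nz$, respectively, we see from \eqref{bend} and \eqref{second} that
\[
|u_n'|\le k+c\quad\text{and}\quad(1+z)\,|u_n''|\le2k+c\qquad\text{on }\A.
\]
By \eqref{growth}, it follows that $|(r-\LL)u_n(y)|\le M(1+y)$ on $I$, with $M$ independent of $n$. For $z>0$ we have $u_n'\to k$ and $u_n''\to0$. Hence $u_n\to v$ on $\R$, and $(r-\LL)u_n\to(r-\LL)v$ at every point of $I$.

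Finally, $\E\int_0^\infty e^{-rt}(1+X_t)\,dt<\infty$. For $i=1$ this holds because $X\le b$. For $i=2$ it follows from Definition \ref{def:adm}(ii), since the strictly convex increasing function $C$ satisfies $y\le M(1+C(\beta y))$. Dominated convergence now allows us to replace $u_n$ by $v$ in \eqref{approx}, and \eqref{wait} gives \eqref{goal}.
\end{proof}

\begin{remark}\label{rem:FK}
Theorem \ref{thm:main} contains Theorem 3.6 of Ferrari and Koch (2019). Their functions $v_i$ are defined as the payoffs of $(\tilde\varphi_1,\tilde\varphi_2)$, so they coincide with ours by Proposition \ref{prop:payoff}. They assume \eqref{slopes}, with strict inequalities in the last column, together with $v_1'(p)=k_1$ and $v_2'(q)=k_2$. They also assume that $\theta_1$ increases on some $(0,\hat x_1)$ with $\hat x_1\ge a$, and that $\theta_2$ increases on some $(\hat x_2,\infty)$ with $\hat x_2\le b$. This implies Assumption \ref{ass:theta}.

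Three further hypotheses of theirs hold automatically. Two are the boundary inequalities
\[
f_1(a)+k_1\mu(a)-r_1v_1(a)\le0,\qquad f_2(b)+k_2\mu(b)-r_2v_2(b)\ge0.
\]
By \eqref{ode}, these say that $c\ge0$, which was shown in Step 1. The third is their nondegeneracy condition (3.5),
\[
\big(1-A_i(p)\big)\big(1-B_i(q)\big)-B_i(p)A_i(q)\ne0,\qquad i=1,2,
\]
where $A_i$ and $B_i$ solve $\LL u=r_iu$ with $(u(a),u(b))$ equal to $(1,0)$ and $(0,1)$, respectively. The left-hand side is the determinant of the injective map $\Lambda$ in the basis $(A_i,B_i)$. Their standing assumption that the payoffs without any intervention are finite has not been used either.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the verification theorem for the pollution control game, including admissibility and the identification of the payoffs, from Dynkin's formula for bounded smooth functions. The main point is that an agent's payoff can be made bounded and $C^2$ on the relevant interval by lowering its slope in her action region, and that doing so never makes an impulse profitable. Like the original result, the theorem is conditional: it certifies four given levels as an equilibrium, and does not assert that levels satisfying its hypotheses exist.

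\end{document}
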